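# Trees with hyperplanes match finite-precision neural networks at the information-theoretic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas, Mazumder and Sobiesk (2018) showed that a ReLU network with $n$ units can be emulated by a decision tree with hyperplane splits of depth $n$. We show that the depth is governed by the number $R$ of activation regions of the given network. Suppose the network has $d$ inputs, $L$ layers and $b$-bit weights, and let $B=L(b+\log_2(n+d))$. Then it is computed exactly, on all of $\mathbb R^d$, by a tree of depth

$$\log_2R+\min\Big\{O\big(d^2\sqrt B+d^3\log(dB)\big),\ 2^{O(d)}\big(\sqrt{\log R\,\log B}+\log B\big)\Big\}.$$

Any tree that distinguishes the regions has depth at least $\log_2R$, so the leading term is optimal, including its constant. For fixed $d$, the depth is $(1+o(1))\log_2R$ whenever $B=R^{o(1)}$. We prove that this condition cannot be relaxed to $B\le R^{\varepsilon}$ for any $\varepsilon>0$, even with six inputs and three hidden layers.

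**Keywords:** Neural Networks, Optimal Trees, Linear Regions, Point Location

## 1. Introduction

Neural networks with piecewise linear activations and decision trees with hyperplane splits both divide the input space into polyhedra. A network does so implicitly, by evaluating all of its units. A tree does so through a sequence of linear inequalities that can be read as an explanation of the prediction. The depth of the tree bounds the length of this explanation. It is also the main parameter in training optimal classification and regression trees with hyperplanes (OCT-Hs and ORT-Hs); see Bertsimas and Dunn (2017).

Bertsimas et al. (2018) connected the two models. For a ReLU classifier with hidden widths $N_1,\dots,N_L$ and $q$ classes, they proved that an OCT-H of depth $q-1+\sum_\ell N_\ell$ is at least as accurate on the training set. They obtained similar results for perceptron, convolutional and recurrent networks. Their tree spends one level on each unit, as does that of Lee and Jaakkola (2020). Chang et al. (2023) prune the redundant branches, which controls the size of the tree but does not balance it.

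Such a tree has only $R$ leaves with nonempty interior, where $R$ is the number of activation regions, and $R$ is often far smaller than the architecture allows (Hanin and Rolnick (2019)). It is therefore natural to ask whether depth close to $\log_2R$ can be reached.

The strongest earlier bounds that we know come from point location among $m$ hyperplanes in $\mathbb R^d$. After Meyer auf der Heide (1984) and Meiser (1993), the number of tests was reduced to $O(d^3\log m)$ by Ezra et al. (2017) and to $\tilde O(d^2\log m)$ by Ezra and Sharir (2019). Hopkins et al. (2020) gave a randomized tree of expected depth $O(d\log^2d\log m)+d^{1+o(1)}$. These results can be applied to the at most $R-1$ hyperplanes that separate the regions. However, no worst-case bound for arrangements can give less than about $d\log_2R$ in this way, because $m$ hyperplanes can form order $m^d$ cells. Leading constant one is known for planar subdivisions (Seidel and Adamy (2000), Arya et al. (2007)). In this paper we attain it for deep networks in every dimension.

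### Contributions

1. We transform any network with rational weights into a tree of depth $\log_2R$ plus an explicit additive term (Theorem 1). No general position, margin or boundedness assumption is made. Table 1 compares the bounds.
2. We deduce depth bounds for OCT-Hs and ORT-Hs that match feedforward, convolutional and recurrent networks (Corollary 1).
3. We show that the additive term must depend on the precision (Theorem 2). For arbitrary real weights we retain a bound in terms of the widths (Proposition 2).

| Construction | Depth |
|---|---|
| Bertsimas et al. (2018) | $n$ |
| Via Ezra and Sharir (2019) | $\tilde O(d^2\log R)$ |
| Via Hopkins et al. (2020), in expectation | $O(d\log^2d\log R)+d^{1+o(1)}$ |
| Theorem 1(a) | $\log_2R+O(d^2\sqrt B+d^3\log(dB))$ |
| Theorem 1(b) | $\log_2R+2^{O(d)}(\sqrt{\log R\log B}+\log B)$ |
| Lower bound | $\log_2R$ |

*Table 1: Depth of trees that identify the activation region.*

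Section 2 defines the models. Section 3 proves the main theorem, and Section 4 applies it to the standard architectures. Section 5 examines the role of precision, and Section 6 concludes.

## 2. Mathematical Formulation of Networks and Trees

Logarithms are in base two, and $z^+=\max(z,0)$. Implied constants are absolute unless stated otherwise.

### 2.1 Neural Networks

A *network* on $\mathbb R^d$ has units $j=1,\dots,n$, listed in order of their layers $\ell(j)\in\{1,\dots,L\}$. Unit $j$ has pre-activation

$$z_j(x)=\langle w_j,x\rangle+\beta_j+\sum_{i:\ \ell(i)<\ell(j)}W_{ji}\,z_i(x)^+. \tag{1}$$

- The *pattern* of $x$ is the vector of signs of the $z_j(x)$, an element of $\{-,0,+\}^n$. On the inputs with a given pattern, every $z_j$ is affine.
- A *region* is the set of all inputs with a given pattern, provided this set has nonempty interior. The number of regions is $R$.
- The network has *precision* $b$, a positive integer, if the weights and biases in (1) have absolute value at most $2^b$ and a common denominator at most $2^b$. We put $B=L(b+\log(n+d))$.

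A regression output is an affine function of $x$ and the $z_j^+$. Classification and pooling are put in the form (1) in Section 4.

### 2.2 Decision Trees

A *decision tree* is a finite binary tree with splits of the form $\langle w,x\rangle+\beta<0$. Its leaves carry classes or affine functions. An OCT-H or ORT-H minimizes the training error among such trees of a given maximum depth.

A tree *resolves* a network if all inputs that reach the same leaf have the same pattern. With suitable leaf values it then computes the output of the network exactly.

### 2.3 Search Trees

A *search* is a list of affine functions $f_1,\dots,f_s$ such that $f_1(x)>\dots>f_s(x)$ for every input on which the search is performed. Its outcome is the vector of their signs. A *search tree* is a finite tree with a search at each internal node and a child for each outcome.

The next lemma shows that a search costs at most two splits beyond the information it provides. Weighted searches are also used in the planar work cited above.

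**Lemma 1** *Consider a search tree of height $h$ on $\mathbb R^D$. Suppose that $\mathbb R^D$ is a union of $m$ sets, and that the inputs in any one set encounter at most $M$ distinct affine functions in total. Then the leaf of the search tree can be determined by a decision tree of depth at most*

$$\log m+D\log(2M+1)+2h.$$

**Proof** Delete the nodes that no input reaches. Any $M$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom Mi\le(2M+1)^D$ sign vectors. Within one set, the sign vector determines the leaf. Hence there are at most $m(2M+1)^D$ leaves.

The outcomes of a search are linearly ordered by the position of zero among the values $f_i(x)$. Each proper initial segment of this order is described by one inequality $f_i>0$ or $f_i\ge0$, and thus by one split.

Gilbert and Moore (1959) proved that, for positive weights $\omega_i$ with sum $\omega$, there is an order-preserving binary tree whose $i$th leaf has depth at most $\log(\omega/\omega_i)+2$. Replace each search by such a tree, weighting each child by the number of leaves below it. The logarithms telescope along every path. ■

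We also need the projection method of Dobkin and Lipton (1976).

**Lemma 2** *The signs of $T\ge1$ affine functions on $\mathbb R^D$ can be determined by a search tree of height at most $D$ that uses at most $DT^{2^D}$ distinct functions.*

**Proof** Let $H_D$ be the given set. For $i=D,\dots,1$, write each member of $H_i$ that involves $x_i$ as a nonzero multiple of $x_i-g(x_1,\dots,x_{i-1})$. Let $H_{i-1}$ consist of the other members of $H_i$, together with one difference $g-g'$ for each pair of these functions $g$. Then $|H_{i-1}|\le|H_i|^2$, and $H_0$ consists of constants.

The signs of $H_{i-1}$ determine the order of the values $g$, including ties. After tied copies are removed, the functions $x_i-g$ form a search, which determines the signs of $H_i$. We perform these searches for $i=1,\dots,D$. ■

## 3. Rectified Linear Unit Networks and Balanced Trees

Our main result is the following.

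**Theorem 1** *There is an absolute constant $C$ such that every network with $d$ inputs, $R$ regions and precision $b$ is resolved by a decision tree of depth at most $\log R+E$, where $E$ is the smaller of*

*(a) $\ C\big(d^2\sqrt B+d^3\log(dB)\big)$,*

*(b) $\ C^d\big(\sqrt{\log R\,\log B}+\log B\big)$.*

The construction has four steps. We express the pattern as the solution of a linear optimization problem. We cover the input space by not many more than $R$ simple cones. We solve the optimization problem by a procedure that has few states on each cone. Finally, we balance this procedure using Lemma 1.

It is convenient to remove the biases first. Let $D=d+1$. Add an input $x_0$ and an initial layer with pre-activations $x_0$ and $-x_0$, and replace each $\beta_j$ by $\beta_j(x_0^++(-x_0)^+)$. For $x_0\ne0$, the pre-activations become $|x_0|\,z_j(x/|x_0|)$. The new network therefore has $2R$ regions, and $B$ changes by at most a constant factor. A tree that resolves it yields a tree for the original network when we set $x_0=1$. Sections 3.1 to 3.4 concern this new network on $\mathbb R^D$.

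### 3.1 Patterns as Solutions of a Linear Optimization Problem

For a finite set $A\subset\mathbb R^D$, let $A(x)$ be the set of all $a\in A$ that maximize $\langle a,x\rangle$. The positivity condition in the next proof is close to the convexity criterion of Gagneux et al. (2025).

**Lemma 3** *There is a set $A\subset\mathbb Z^D\cap[-U,U]^D$, with $1\le U\le2^{O(B)}$, such that $A(x)=A(x')$ if and only if $x$ and $x'$ have the same pattern.*

**Proof** Let $\kappa=4n2^b$, $\alpha_i=\kappa^{L-\ell(i)}$ and $F=\sum_i\alpha_iz_i^+$. For $s\in\{0,1\}^n$, replace the activation of each unit $i$ by multiplication by $s_i$. This gives linear pre-activations $z_i^s$ and a linear function $F_s=\sum_i\alpha_is_iz_i^s$.

The differences $e_j=z_j^+-s_jz_j^s$ satisfy

$$e_j=(z_j^+-s_jz_j)+s_j\sum_iW_{ji}e_i.$$

Define $\gamma_i=\alpha_i+\sum_j\gamma_js_jW_{ji}$, starting from the last layer. Multiplying the displayed equation by $\gamma_j$ and summing over $j$ gives

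$$F-F_s=\sum_i\alpha_ie_i=\sum_j\gamma_j\,(z_j^+-s_jz_j). \tag{2}$$

By backward induction, $|\gamma_i-\alpha_i|\le n2^b\cdot\frac32\alpha_i/\kappa<\alpha_i/2$. Thus every $\gamma_j$ is positive, and every term in the last sum of (2) is nonnegative.

It follows that $F=\max_sF_s$. The maximizing $s$ are exactly those with $s_j=1$ whenever $z_j(x)>0$ and $s_j=0$ whenever $z_j(x)<0$. This set of vectors $s$ and the pattern of $x$ determine each other.

Let $Q$ be the common denominator of the weights, and let $A$ consist of the coefficient vectors of the functions $Q^LF_s$. Their entries are integers of absolute value at most $Q^Ln\kappa^L(2^b(n+D))^L=2^{O(B)}$. ■

### 3.2 Covering the Input Space by Simple Cones

Call a convex cone $\sigma$ *simple* if it is generated by at most $2D$ vectors and some $a^*\in A$ belongs to $A(x)$ for all $x\in\sigma$. A single region may have very many faces. The next lemma shows that few simple cones per region nevertheless suffice on average. Its proof uses the light-edge argument of Sleator and Tarjan (1983).

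**Lemma 4** *The space $\mathbb R^D$ is a union of $m\le2R\,(2\log 2R)^{D^2/2}$ simple cones. In particular,*

$$\log m\le\log R+O(D^2\log(DB)). \tag{3}$$

**Proof** By Lemma 3, the sets of constant pattern are the relative interiors of the cones in the normal fan of $\operatorname{conv}A$. The full-dimensional cones, which we call *chambers*, are the closures of the $2R$ regions. Let $\mu=\log2R$.

Introduce the units one at a time. Each new unit is linear on each current region, and either leaves that region whole or splits it by a hyperplane through the origin. The chambers are thus the leaves of a binary tree of splits. At each split, designate as *light* one child containing at most half of the leaves below the split. For a chamber $c$, let $\mathcal L(c)$ list the hyperplanes at which the path to $c$ enters the light child. Then:

- $|\mathcal L(c)|\le\mu$, and $c$ lies on one side of each hyperplane in $\mathcal L(c)$.
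- For distinct chambers $c,c'$, some hyperplane in $\mathcal L(c)\cup\mathcal L(c')$ contains $c\cap c'$, namely the one at their lowest common ancestor.

Fix a cone $\phi$ of the fan. Let $I_k(\phi)$ count the pairs $(\psi,c)$ such that $\psi$ is a $k$-dimensional cone of the fan, $c$ is a chamber, and $\phi\subseteq\psi\subseteq c$. We claim that

$$I_k(\phi)\le2\mu\,I_{k+1}(\phi)\qquad(k<D). \tag{4}$$

Call $(\psi,c)$ *good* if some $H\in\mathcal L(c)$ contains $\psi$. Each $\psi$ lies in at least two chambers, and by the second property at most one of them gives a pair that is not good. So at least half of the pairs are good.

For a good pair, the $(k+1)$-dimensional faces of $c$ containing $\psi$ span $\mathbb R^D$. One of them, say $\psi'$, is therefore not contained in $H$. Now $\psi'\cap H$ is a proper face of $\psi'$ containing its facet $\psi$, so it equals $\psi$. Hence the good pair is determined by $(\psi',c)$ and $H\in\mathcal L(c)$. This proves (4).

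Let $r(\phi)=I_D(\phi)$ be the number of chambers containing $\phi$. For $k=\dim\phi+1$, iterating (4) gives

$$\sum_{\psi\supset\phi,\ \dim\psi=k}r(\psi)=I_k(\phi)\le(2\mu)^{D-k}r(\phi). \tag{5}$$

The smallest cone $\phi_0$ of the fan is a linear subspace, and $r(\phi_0)=2R$. A *flag* is a chain $\phi_0\subset\phi_1\subset\cdots$ of cones of consecutive dimensions that ends in a chamber. Applying (5) in each dimension shows that there are at most $2R(2\mu)^{D(D-1)/2}$ flags.

Choose a vector $v_\phi$ in the relative interior of each cone $\phi$. The cones $\phi_0+\operatorname{cone}(v_{\phi_1},v_{\phi_2},\dots)$, one for each flag, form a barycentric subdivision of the fan. They cover $\mathbb R^D$. Each has at most $2D$ generators and lies in a chamber, so it is simple.

Finally, chambers correspond to vertices of $\operatorname{conv}A$. Thus $2R\le(2U+1)^D$ and $\mu=O(DB)$, which gives (3). ■

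### 3.3 A Procedure with Few States on Each Cone

We compute $A(x)$ by locating $x$ at finer and finer scales, until integrality forces the remaining candidates into a lower dimension. This last idea goes back to Meyer auf der Heide (1984). Our scales are a variant of the hierarchies of Macbeath regions and Hilbert balls used for approximate polytope membership by Arya et al. (2017) and Abdelkader and Mount (2026). The count in Lemma 6(iii) is a discrete analogue of the bound of Vernicos and Walsh (2018) on Hilbert volume per flag.

Let $k\ge1$, let $A'\subset\mathbb R^k$ be a finite set that affinely spans $\mathbb R^k$, and let $\Gamma$ be a facet of the cube $[-1,1]^k$. For $a\in A'$ and $\eta>0$, define

$$g_a(u)=\max_{a'\in A'}\langle a'-a,u\rangle,\qquad \rho_\eta(u,v)=\max_{a\in A'}\left|\log\frac{\eta+g_a(u)}{\eta+g_a(v)}\right|.$$

Each $\rho_\eta$ is a continuous pseudometric on $\Gamma$.

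**Lemma 5** *Let $p\in\Gamma$, $0<\eta'\le\eta$, and $V=\{u\in\Gamma:\rho_\eta(u,p)\le4\}$. There are $k$ linear forms, each with at most $2^{11}k\eta/\eta'$ thresholds, such that any $u,v\in V$ that compare in the same way with all thresholds satisfy $\rho_{\eta'}(u,v)\le1$.*

**Proof** Write $a_u$ for a maximizer at $u$, and define the norm

$$\|w\|=\max_{a\in A'}\frac{|\langle a-a_p,w\rangle|}{\eta+g_a(p)}.$$

We have $\langle a_p-a,u-p\rangle=g_a(u)-g_{a_p}(u)-g_a(p)$. For $u\in V$, we also have $0\le g_a(u)\le16(\eta+g_a(p))$ and $0\le g_{a_p}(u)\le16\eta$. Hence $\|u-p\|\le16$.

By Auerbach's lemma, there are linear forms $\xi_1,\dots,\xi_k$ with

$$\max_i|\xi_i(w)|\le\|w\|\le\sum_i|\xi_i(w)|.$$

Let $\theta=\eta'/(32k\eta)$. Give $\xi_i$ the thresholds $\xi_i(p)+t\theta$ for the integers $|t|\le16/\theta$. If $u,v\in V$ compare in the same way, then $\|u-v\|\le k\theta$. For every $a$,

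$$\begin{aligned}g_a(u)-g_a(v)&\le\langle a_u-a,u-v\rangle\\&\le k\theta\,\big[(\eta+g_{a_u}(p))+(\eta+g_a(p))\big]\\&\le k\theta\,\big[16\eta+16(\eta+g_a(v))\big]\ \le\ \eta'+g_a(v).\end{aligned}$$

Thus $\eta'+g_a(u)\le2(\eta'+g_a(v))$. The same holds with $u$ and $v$ exchanged. ■

A *program* is a finite acyclic directed graph of states with one initial state. Terminal states carry outputs. Every other state carries a search tree whose leaves specify the next state. Put

$$J=\lceil D\log(16DU)\rceil,\qquad\text{so that}\qquad 4D\le J=O(DB).$$

**Lemma 6** *For every integer $\Delta\ge1$, there is a program that computes $A(x)$ and has the following properties.*

*(i) The search tree of each state has height at most $2D$ and uses at most $2^{\Delta+11}D^2$ functions.*

*(ii) Each input visits at most $D(J/\Delta+2)$ nonterminal states.*

*(iii) The inputs in any one simple cone visit at most $K=J^{O(D^2)}$ states in total.*

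**Proof** The program runs in phases. A phase starts with a set $A'\subseteq A$ that contains $A(x)$ for every input entering the phase. Initially $A'=A$. Let $k$ be the affine dimension of $A'$. If $k=0$, we output $A'$.

Otherwise, choose a projection $\pi$ onto $k$ coordinates that is injective on the affine hull of $A'$. There is a linear map $\Lambda:\mathbb R^D\to\mathbb R^k$ such that

$$\langle a-a',x\rangle=\langle\pi a-\pi a',\Lambda x\rangle\qquad(a,a'\in A').$$

We identify $A'$ with $\pi A'\subset\mathbb Z^k\cap[-U,U]^k$ and write $y=\Lambda x$.

*Entering a phase.* The entry state finds the signs of the coordinates of $y$ and an index $i$ maximizing $|y_i|$. It uses at most $2k-1$ searches, each with one function of the form $y_i$ or $y_i\pm y_{i'}$. If $y=0$, all candidates tie and we output $A'$.

Otherwise $u=y/|y_i|$ lies on a known facet $\Gamma$ of the cube, and $|y_i|$ is a known linear function of $x$ with positive value. Comparing a linear form $\xi(u)$ with thresholds $\theta_1<\theta_2<\cdots$ is then a single search, with functions $\xi(y)-\theta_t|y_i|$.

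*Descending through the scales.* Let

$$\eta_0=2kU,\qquad\eta_j=2^{-\min(j\Delta,J)}\eta_0,\qquad 0\le j\le j^*=\lceil J/\Delta\rceil.$$

Choose a maximal set $Y_j\subset\Gamma$ whose pairwise $\rho_{\eta_j}$-distances exceed one. It is finite by compactness. Since $0\le g_a\le\eta_0$ on $\Gamma$, the set $Y_0$ is a single point.

The states are the triples $(\Gamma,j,p)$ with $p\in Y_j$, and the entry state leads to the one with $j=0$. We maintain the invariant

$$\rho_{\eta_j}(u,p)\le2. \tag{6}$$

For $j<j^*$, the state performs the $k$ searches of Lemma 5 with $\eta=\eta_j$ and $\eta'=\eta_{j+1}$. For each possible outcome, fix a point $v\in V$ with that outcome, and move to a point $p'\in Y_{j+1}$ with $\rho_{\eta_{j+1}}(v,p')\le1$. Lemma 5 and the triangle inequality preserve (6).

*Leaving a phase.* Let $\eta_*=2^{-J}\eta_0$. At a state $(\Gamma,j^*,p)$, the invariant shows that every maximizer at $u$ belongs to

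$$A''=\{a\in A':g_a(p)\le3\eta_*\}.$$

Suppose that $A''$ contained affinely independent points $a_0,\dots,a_k$. The integer matrix with rows $a_i-a_0$ would be nonsingular, with entries bounded by $2U$, and we would have $|\langle a_i-a_0,p\rangle|\le3\eta_*$. Cramer's rule would give

$$1=\|p\|_\infty\le k!\,(2U)^{k-1}\,3\eta_*=3k\,k!\,(2U)^k2^{-J}<1,$$

a contradiction. So $A''$ has smaller dimension than $A'$. We make $(\Gamma,j^*,p)$ the entry state of a new phase for $A''$, with its own states. Each input passes through at most $D$ phases of positive dimension. This proves correctness, (i) and (ii).

*Counting states.* Let $\sigma$ be a simple cone with common maximizer $a^*$. Fix a phase of positive dimension entered by some point of $\sigma$. Then $a^*\in A'$, so on $\Lambda\sigma$ every $g_a$ equals the nonnegative linear function $\langle a^*-a,\cdot\rangle$.

Scale the at most $2D$ generators $v_i$ of $\Lambda\sigma$ so that $\max_ag_a(v_i)\in\{0,1\}$, and let $I$ index those with maximum one. Fix $\Gamma$ and $j$, and write $\eta=\eta_j$. Represent each $u\in\Gamma\cap\Lambda\sigma$ as $\sum_i\lambda_iv_i$ with $\lambda_i\ge0$. Then

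$$g_a(u)=\sum_{i\in I}\lambda_ig_a(v_i),\qquad\text{and hence}\qquad\lambda_i\le\eta_0\quad(i\in I).$$

Define the *type* of $u$ to be the vector with entries $\lfloor\log(1+2D\lambda_i/\eta)\rfloor$, $i\in I$. There are at most $(2J)^{2D}$ types. The quantity

$$\eta+\sum_{i\in I}\Big(\lambda_i+\frac{\eta}{2D}\Big)g_a(v_i)$$

lies between $\eta+g_a(u)$ and $2(\eta+g_a(u))$, and it varies by a factor of at most two within a type. Each type therefore has $\rho_\eta$-diameter at most two.

By (6), the points of $Y_j$ reached from one type lie in a ball of radius four centered at a point of that type. Lemma 5 with $\eta'=\eta$ divides this ball into at most $(2^{13}k)^k$ sets of diameter at most one. Each of these contains at most one point of $Y_j$.

Summing over the types, the $2k$ facets and the at most $J+1$ scales, the cone $\sigma$ visits $J^{O(D)}$ states of this phase. Each state starts at most one new phase, and phases are nested at most $D+1$ deep. This proves (iii). ■

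### 3.4 Balancing the Procedure

**Proof of Theorem 1** By Lemma 3, it suffices to determine $A(x)$. Take the $m$ cones of Lemma 4, and assume $K\ge2$.

*(a)* Unfold the program of Lemma 6 into a search tree. Its height is at most $2D^2(J/\Delta+2)$, and each cone encounters at most $2^{\Delta+11}D^2K$ functions. Lemma 1 gives a decision tree of depth

$$\log m+O\big(D\Delta+D^3\log J+D^2J/\Delta\big).$$

Choose $\Delta=\lceil D\sqrt B\rceil$, and use (3) and $J=O(DB)$.

*(b)* Take $\Delta=1$, an integer $h\ge1$, and $t=(2m)^{1/h}$. Say that a cone *visits* a state if one of its points does. We work in rounds and maintain a family $\Sigma$ of cones that includes every cone of the cover containing $x$. Initially $\Sigma$ is the whole cover.

Call a state *heavy* if more than $|\Sigma|/t$ cones of $\Sigma$ visit it. By (iii), there are at most $Kt$ heavy states. Together they use at most $T=2^{12}D^2Kt$ functions. A round determines the signs of these functions by Lemma 2.

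These signs let us follow $x$ from the initial state until it reaches a state that is terminal or not heavy. If the state is terminal, we stop. Otherwise we record it, replace $\Sigma$ by those of its cones that visit it, and begin another round. The family remains nonempty and shrinks by a factor of at least $t$. Since $m/t^h<1$, there are at most $h$ rounds.

The resulting search tree has height at most $Dh$. The set of functions available in a round depends only on the states recorded earlier. The inputs of one cone produce at most $1+K+\dots+K^{h-1}\le K^h$ such records, so they encounter at most $K^hDT^{2^D}$ functions. Lemma 1 gives depth

$$\log m+2^{O(D)}\Big(h\log K+\frac{\log 2m}{h}\Big).$$

Choose $h=\lceil\sqrt{\log(2m)/\log K}\rceil$, and use (3) and $\log K=O(D^2\log(DB))$. ■

We make three remarks.

1. A resolving tree has at least $R$ leaves. So, for fixed $d$ and any sequence of networks with $B=R^{o(1)}$, the least depth of a resolving tree is $(1+o(1))\log R$.
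2. If a regression output has different affine formulas on different regions, the same lower bound holds for every tree that computes the output.
3. The additive term is not negligible in all regimes. When $d$ is comparable to $n$, the original bound $n$ remains the better one.

## 4. Feedforward, Convolutional and Recurrent Networks and Optimal Trees

The architectures of Bertsimas et al. (2018) take the form (1) as follows.

- **Classification.** For scores $v_1,\dots,v_q$, add units $t_i=v_i-v_1-\sum_{1<j<i}t_j^+$ for $i=2,\dots,q$, in successive layers. The largest score is $v_1+\sum_it_i^+$. The first index attaining it is the last $i$ with $t_i>0$, or $1$ if there is none. Thus the pattern determines the class, including ties.
- **Max pooling.** Compute the maximum of the pre-activations in a pool in the same way, and apply one more unit to that maximum.
- **Recurrent ReLU networks.** Unroll the network and concatenate the input sequence.
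- **Feedforward and convolutional perceptron networks.** Keep only the first layer, whose pattern determines the output.

These steps increase $b$ by at most one. In each case $n$ equals the depth of the tree in Bertsimas et al. (2018). We take $d$, $R$ and $B$ from the resulting network.

**Corollary 1** *For any of these classification networks with rational weights, and any training set, an OCT-H of maximum depth $\log R+E$ is at least as accurate as the network. The same holds for regression networks and ORT-Hs.*

**Proof** The tree of Theorem 1, with the appropriate class or affine function at each leaf, agrees with the network on every input. It is a feasible solution of the training problem. ■

For example, take a feedforward classifier with $L$ hidden layers of width $N\ge d$. Each layer divides a region into at most $\sum_{i\le d}\binom Ni\le(eN/d)^d$ regions. So the depth $q-1+LN$ can be replaced by

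$$q-1+dL\log(eN/d)+E.$$

For $N\gg d$, the leading term is sharp even if only training accuracy is required. This follows from the folding construction of Montúfar et al. (2014).

**Proposition 1** *For any widths $N_1,\dots,N_L\ge d$, there is a training set that a two-class ReLU network with these widths classifies perfectly, while every tree that does so has depth at least $d\sum_\ell\log\lfloor N_\ell/d\rfloor-d$.*

**Proof** For $t\in[0,1]$, let $s_w(t)$ be the distance from $wt$ to the nearest even integer. Then $s_w$ is a linear combination of $w$ ReLUs, and $s_w\circ s_{w'}=s_{ww'}$. With $P=\prod_\ell\lfloor N_\ell/d\rfloor$, the network can therefore test whether $\sum_is_P(x_i)\le1/2$ on $[0,1]^d$.

Put into the training set the at least $(P/2)^d$ points at which this sum is zero. For each pair of them, add a point of the segment between them at which some $s_P(x_i)$ equals one. Label all points by the network. Leaves are convex, so a perfect tree sends the original points to distinct leaves. ■

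## 5. The Role of Precision

In this section we show that the condition $B=R^{o(1)}$ cannot be replaced by $B\le R^\varepsilon$ for any fixed $\varepsilon>0$.

**Theorem 2** *Fix an integer $s\ge24$. As $k\to\infty$, there are regression networks with $d=6$, $L=3$, $B=\Theta(k)$ and $R=\Theta(k^s)$ such that every decision tree with affine leaves computing the output has depth at least*

$$\log R+\Big(\frac13-o(1)\Big)\log B=\Big(1+\frac1{3s}-o(1)\Big)\log R.$$

The proof adapts the interlocking rods used in lower bounds for binary space partitions (Paterson and Yao (1992), Hershberger and Suri (2003)). Exponentially large coordinates allow a single unit to isolate each rod.

**Proof** In the grid $G=\{1,\dots,2k\}^3$, a *rod* is an axis-parallel line of one of the forms

$$(*,\text{even},\text{odd}),\qquad(\text{odd},*,\text{even}),\qquad(\text{even},\text{odd},*).$$

Number the rods $r=1,\dots,3k^2$. Any two of them fix some common coordinate at different values. Embed $G$ in $\mathbb R^6$ by

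$$\iota(g)=(5^{g_1},5^{-g_1},5^{g_2},5^{-g_2},5^{g_3},5^{-g_3}).$$

Define a box $Q_r$ as follows. If rod $r$ fixes coordinate $\nu$ at $c_\nu$, fix $(x_{2\nu-1},x_{2\nu})=(5^{c_\nu},5^{-c_\nu})$. Let the other two coordinates range over $[0,5^{2k}+1]$. Write the twelve coordinate inequalities of $Q_r$ as $f_{r,i}\le0$, so that $\delta_r=\sum_if_{r,i}^+$ is the $\ell_1$-distance to $Q_r$. Put $\epsilon=5^{-2k-2}$, $V_r=\{\delta_r<\epsilon\}$ and $P=k^{s-2}$.

*The network.* Its three layers are

$$\tau_r=\sum_{\nu\text{ fixed by }r}\big(5^{-c_\nu}x_{2\nu-1}+5^{c_\nu}x_{2\nu}\big)-5,\qquad z_{r,i}=f_{r,i}+\epsilon^{-1}\tau_r^+,$$

$$y_{r,j}=j\epsilon/P-\sum_iz_{r,i}^+\qquad(1\le j<P).$$

The output is $\sum_{r,j}P^r\,y_{r,j}^+$. The weights of the three layers have precision $\Theta(k)$, so $B=\Theta(k)$.

We have $\tau_r=-1$ on $Q_r$, and $\tau_r\ge1/5$ on every other box. The coefficients of $\tau_r$ are at most $5^{2k}$. Hence $\tau_r<0$ on $V_r$, and $\tau_r>1/10$ on $V_{r'}$ for $r'\ne r$. Consequently:

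- On $V_r$ we have $z_{r,i}=f_{r,i}$ and $y_{r,j}=j\epsilon/P-\delta_r$.
- On $V_{r'}$ with $r'\ne r$, every $z_{r,i}$ is positive, since $|f_{r,i}|\le5^{2k}+2$ there.
- Outside $V_r$, every $y_{r,j}$ is negative, since $\sum_iz_{r,i}^+\ge\delta_r$.

Each $V_r$ therefore carries at most $3^{12}\cdot2P$ patterns. Outside these sets, the first two layers determine the pattern. Each of those layers has $O(k^2)$ units, so they allow $O(k^{12}\cdot k^{12})$ patterns. Thus $R=O(k^s)$. The $3k^2(P-1)$ open shells

$$S_{r,j}=\{(j-1)\epsilon/P<\delta_r<j\epsilon/P\}$$

have distinct patterns in the third layer, so $R=\Theta(k^s)$.

*The lower bound.* Suppose a tree of depth $h$ computes the output. We may assume that none of its splits is constant. For each $j$, choose $e_j\in\mathbb R^6$ with all coordinates strictly between $(j-1)\epsilon/(4P)$ and $j\epsilon/(4P)$, and such that no point $\iota(g)+e_j$ lies on a splitting hyperplane.

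If $g$ is on rod $r$, then $\iota(g)+e_j\in S_{r,j}$. Near this point the output is affine, with derivative $-4P^r(P-j)$ along $(1,\dots,1)$. The leaf reached by the point must have the same derivative. These derivatives are distinct, so each leaf receives such points for at most one pair $(r,j)$.

Fix $j$, and send all the points $\iota(g)+e_j$, $g\in G$, down the tree. Partition $G$ into $k^3$ *blocks* of size $2\times2\times2$. Each block meets one rod in each direction, and that rod corresponds to the projection of the block along that direction.

Along a grid line, a split function has the form $\alpha5^t+\beta5^{-t}+\gamma$, which changes sign at most twice. There are $12k^2$ grid lines, so one split cuts at most $24k^2$ blocks.

Call a node *large* if it receives more than $\theta=400hk^2$ grid points. There are at most $8k^3h/\theta$ large internal nodes, and together they cut fewer than $k^3/2$ blocks. No leaf can receive a whole block, because a block meets three rods. So each remaining block arrives whole at a first node that is not large. These nodes have disjoint subtrees.

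Suppose such a node receives a set $X$ of whole blocks, so that $|X|\le\theta$. By Loomis and Whitney (1949), the product of the sizes of the three coordinate projections of $X$ is at least $|X|^2$. Hence $X$ meets at least $|X|^{2/3}\ge|X|\theta^{-1/3}$ rods, each of which requires a separate leaf below the node. Summing over these nodes and then over $j$ gives

$$2^h\ge\frac{(P-1)k^3}{2\theta^{1/3}}=\Omega\big(k^{s+1/3}h^{-1/3}\big).$$

Thus $h\ge(s+\frac13-o(1))\log k$, as required. ■

Although $\log R$ is unattainable without a bound on the precision, the leading term in Proposition 1 is attainable for all real weights.

**Proposition 2** *A network with real weights and layer widths $N_1,\dots,N_L$ is resolved by a tree of depth $\sum_\ell\big(d\log N_\ell+O_d(\sqrt{\log2N_\ell})\big)$.*

**Proof** Once the signs in the earlier layers are known, a layer consists of $N$ known affine functions. It suffices to determine their signs.

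The cutting theorem (Chazelle (1993)) states that, for $N'\ge r$ hyperplanes, $\mathbb R^d$ can be covered by $O_d(r^d)$ full-dimensional, possibly unbounded simplices, the interior of each meeting at most $N'/r$ of the hyperplanes. Take $r=2^{\lceil\sqrt{\log2N}\rceil}$.

In each round, apply Lemma 2 to the facets of such a cutting for the remaining hyperplanes. This finds a simplex containing $x$ and the relatively open face of it on which $x$ lies. It thereby determines the sign for every hyperplane that misses the interior of the simplex. When at most $r$ hyperplanes remain, apply Lemma 2 to them directly.

There are at most $h=\lceil\log(2N)/\log r\rceil$ rounds. Each has $O_d(r^d)$ possible results and uses $r^{O_d(1)}$ functions. Apply Lemma 1 with one set for each sequence of results. The depth is $dh\log r+O_d(h+\log r)=d\log N+O_d(\sqrt{\log2N})$. ■

## 6. Conclusion

In fixed dimension, when $B=R^{o(1)}$, the activation regions of a network can be identified by a tree whose depth is asymptotically that of a perfectly balanced tree with $R$ leaves. Theorem 2 shows that this can fail as soon as $B$ is a fixed power of $R$.

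Our results concern the existence of shallow trees, and we make no claim about the time needed to find them. We also leave open whether the additive term can be polynomial in $d$, as in Theorem 1(a), while depending only logarithmically on $B$, as in Theorem 1(b).

## References

A. Abdelkader and D. M. Mount. Convex approximation and the Hilbert geometry. arXiv:2607.28885, 2026.

S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. *SODA*, 2017.

S. Arya, T. Malamatos, D. M. Mount, and K. C. Wong. Optimal expected-case planar point location. *SIAM J. Comput.*, 37, 2007.

D. Bertsimas and J. Dunn. Optimal classification trees. *Machine Learning*, 106, 2017.

D. Bertsimas, R. Mazumder, and M. Sobiesk. Optimal classification and regression trees with hyperplanes are as powerful as classification and regression neural networks. Manuscript, 2018.

K. Chang, N. Dahlin, R. Jain, and P. Nuzzo. Equivalent and compact representations of neural network controllers with decision trees. arXiv:2304.06049, 2023.

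B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9, 1993.

D. Dobkin and R. J. Lipton. Multidimensional searching problems. *SIAM J. Comput.*, 5, 1976.

E. Ezra, S. Har-Peled, H. Kaplan, and M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913, 2017.

E. Ezra and M. Sharir. A nearly quadratic bound for point-location in hyperplane arrangements, in the linear decision tree model. *Discrete Comput. Geom.*, 61, 2019.

A. Gagneux, M. Massias, E. Soubies, and R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? Preprint, 2025.

E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Tech. J.*, 38, 1959.

B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.

J. Hershberger and S. Suri. Binary space partitions for 3D subdivisions. *SODA*, 2003.

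M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.

G.-H. Lee and T. S. Jaakkola. Oblique decision trees from derivatives of ReLU networks. *ICLR*, 2020.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55, 1949.

S. Meiser. Point location in arrangements of hyperplanes. *Inform. and Comput.*, 106, 1993.

F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM*, 31, 1984.

G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

M. S. Paterson and F. F. Yao. Optimal binary space partitions for orthogonal objects. *J. Algorithms*, 13, 1992.

R. Seidel and U. Adamy. On the exact worst case query complexity of planar point location. *J. Algorithms*, 37, 2000.

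D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26, 1983.

C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.
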